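# Routing and Integrality in Minimum Cost Network Coding on Random Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cui and Ho observed that the linear program for minimum cost multicast with network coding has an integral optimum on most, but not all, small random networks. We ask what happens on large networks, and whether coding causes the fractional optima. We use their Erdős–Rényi model, with a fixed arc probability, independent uniform costs and i.i.d. positive integer capacities. The rate $h$ and the number $k\ge2$ of terminals are fixed. With probability tending to one, every optimal solution of the linear program is a fractional packing of Steiner trees, and every optimal solution of the integer program is an integral packing, so coding saves nothing. If no capacity is below $h$, the linear program has an integral optimum with probability tending to one. If $h\ge2$ and unit capacities have positive probability, the probability of an integral optimum stays bounded away from both zero and one.**

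## I. Introduction

With network coding, a subgraph supports a multicast whenever it supports a flow of the required rate to each terminal separately [1]. The cheapest such subgraph is therefore given by a linear program (LP) [2]. Cui and Ho [3] pointed out that fractional rates increase delay and coding complexity, and studied the corresponding integer program (IP).

In the worst case the two programs are far apart. At unit rate the LP is the flow relaxation of the directed Steiner tree problem, whose worst integrality gap equals the largest throughput advantage of coding [4]. This gap can be $\Omega(\sqrt k)$ for $k$ terminals [5], and polynomial in the network size [6]. At large rates, the IP is hard to approximate within $\Omega(k/\log k)$ unless NP = ZPP [7].

Random instances behave differently. Li *et al.* [8] found no throughput gain from coding in simulations on random undirected networks. In [3], the LP solution was integral on 94.5% of the random directed graphs tested, which had ten nodes, four terminals and rate five. The explanation offered there is that such graphs are likely to be trees. This cannot be the reason, since each arc was present with probability one half.

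The rigorous results that we know of estimate optimal values. Ramamoorthy *et al.* [9] estimated the multicast capacity of random networks. Closest to our work, Bollobás *et al.* [11] extended Janson's result on shortest paths [10]. They showed that the minimum Steiner tree on $k+1$ fixed nodes of the undirected complete graph on $N$ nodes, with unit exponential weights, typically weighs $(k+o(1))\ln N/N$. Worst case terminals and bounded depth are treated in [12], [13]. These results concern single trees. An LP solution may spread its flows over arbitrarily many overlapping paths, and estimates of optimal values cannot decide whether it is integral.

In this paper, we determine the structure of the optimum in the Erdős–Rényi model of [3], for fixed rate $h$ and fixed $k\ge2$, as the network grows. With high probability, routing solves both programs exactly (Theorem 1). In particular, the flow relaxation of the directed Steiner tree problem is exact with high probability in this model. However, if $h\ge2$ and unit capacities have positive probability, as in [3], fractional optima do not die out (Theorem 2). They come from trees competing for capacity, and no coding is involved.

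The main step is a lower bound on all fractional solutions. As in Wong's dual ascent [14], we grow a potential from the terminals and then work with reduced costs. The potential follows the standard recursion for prize-collecting subtrees of a tree [15], which we apply to a graph with cycles. Our path counts use the usual moment method for random weights, as in [10], [11].

## II. Model, Background and Motivation

### A. Minimum Cost Subgraphs

The network is a directed graph on $N$ nodes, with source $s$ and terminals $t_1,\dots,t_k$. Arc $f$ has capacity $c_f$ and cost $\ell_f$ per unit rate, which we call its length. The LP is

$$\begin{aligned}\text{minimize}\quad&\ell(\mathbf z)=\sum_f\ell_fz_f\\ \text{subject to}\quad&0\le x^{(i)}_f\le z_f\le c_f,\quad\forall f,i,\\ &\mathbf x^{(i)}\text{ is a flow of value }h\text{ from }s\text{ to }t_i,\quad\forall i,\end{aligned}\tag{1}$$

where $h$ is a positive integer. The IP also requires $\mathbf z$ to be integral. We denote the optimal values by $C_{\rm LP}$ and $C_{\rm IP}$.

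Let $Y$ be a tuple of $k+1$ distinct nodes, consisting of a root and $k$ terminals. A *$Y$-tree* is an out-tree from this root that contains the terminals and has no other leaves. A *Steiner tree* is a $Y_0$-tree, where $Y_0=(s,t_1,\dots,t_k)$.

A *packing* is a vector $\mathbf z=\sum_Tm_T\mathbf 1_T\le\mathbf c$, where $T$ ranges over Steiner trees, $m_T\ge0$ and $\sum_Tm_T=h$. It is *integral* if all $m_T$ are integers. A packing is feasible for (1), and it needs only forwarding and replication.

### B. Random Networks

Each ordered pair of nodes is an arc with probability $p\in(0,1]$. Costs are uniform on $[0,1]$, and capacities have a fixed distribution on the positive integers. All choices are independent. In [3], $p=1/2$ and capacities are uniform on $\{1,\dots,5\}$. We keep $p$, $h$ and $k\ge2$ fixed, and "w.h.p." means with probability tending to one as $N\to\infty$.

We multiply all costs by $pN$ and give missing arcs infinite length. The lengths are then independent, with density $1/N$ on $[0,pN]$. Define

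$$L=\ln N,\qquad\lambda=\ln L,\qquad\Lambda=kL-(2k-2)\lambda .$$

### C. Counting Subgraphs

A *kernel* is a directed graph with $\sigma$ arcs, $b$ free nodes, and further nodes pinned to given nodes of the network. A *copy* maps the free nodes to distinct new nodes and the arcs to internally disjoint directed paths, called *segments*.

There are at most $N^{m-1}$ paths with $m$ arcs between two given nodes. The length of each has density at most $y^{m-1}/((m-1)!N^m)$, with equality for $y\le pN$. Summing over $m$ gives $e^y/N$. Hence the expected number of copies whose segment lengths lie in a set $\Omega$ is at most

$$N^{b-\sigma}\int_\Omega e^{y_1+\dots+y_\sigma}\,d\mathbf y.\tag{2}$$

For a fixed kernel and lengths $O(L)$, the terms with $m>L^2$ are negligible. In that case (2) is asymptotically exact, even if a bounded set of nodes is forbidden. Marking an interior node of a segment amounts to subdividing an arc of the kernel. This leaves $b-\sigma$ unchanged and adds an integration over the position of the mark.

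## III. Short Steiner Trees

### A. Balanced Trees

Let $\epsilon=1/(2k)$. Fix a kernel that is an out-tree with a root of out-degree one, $k-1$ free nodes of out-degree two, and $k$ leaves. A copy pinned to $Y$ is a *balanced* $Y$-tree if its root segment has length at least $(k-\frac12)\epsilon L$ and each leaf segment has length at least $(1-\epsilon)L$. Its $k+1$ arcs incident with $Y$ are its *end arcs*.

These lower bounds sum to $(k-\epsilon/2)L$, and there are $2k-1$ segments. By (2), for fixed $x$, the expected number of balanced $Y$-trees with length in $[\Lambda+x,\Lambda+x+1]$ tends to

$$\gamma e^x,\qquad\text{where }\gamma=(e-1)\frac{(\epsilon/2)^{2k-2}}{(2k-2)!}.\tag{3}$$

A *pattern* $H$ is the union of $Y$ and at most $h+2$ balanced $Y$-trees, its *members*. Two members may meet only in $Y$ and in common end arcs of length at most one. Every nontrivial directed path of $H$ then lies in one member.

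Let $d(v)$ be the distance in $H$ from $v$ to $Y$, ignoring directions. We call $H$ *regular* if it has at most $L^2$ nodes and $\sum_{v\in H}e^{-d(v)/(4k)}\le C_0$.

Note that $d(v)$ is at least the distance from $v$ to the nearer end of its segment. Marking $v$ in (2) thus shows that the average of this sum, over the copies of a fixed kernel, is bounded in terms of the size of the kernel. Likewise, the average number of nodes is $O(L)$. By Markov's inequality, we can fix $C_0=C_0(k,h)\ge k+1$ so that regular patterns account for at least half of the expected number in each family used below.

### B. Overlaps

Let $Y'$ be either $Y$ or a tuple disjoint from $H$, and let $T$ be a $Y'$-tree that is not a member. The nodes of $T$ in $H\cup Y'$ and the arcs of $T$ in $H$ form a forest, whose components we call *pieces*. We call $T$ *tame* if every piece contains exactly one node of $Y'$, and *wild* otherwise.

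*Lemma 1:* Condition on the arc lengths of a given pattern $H$ with at most $2L^2$ nodes. For large $N$:

(a) The expected number of wild trees of length at most $\Lambda+\lambda$ is at most $N^{-\epsilon/4}$.

(b) If $H$ is regular, $Y'=Y$ and $x\le\lambda$, the expected number of tame trees of length at most $\Lambda+x$ is at most $C_1e^x$, where $C_1=C_1(k,h)$.

*Proof:* Let $j_K$ be the number of nodes of $Y'$ in a piece $K$. We first show that

$$\ell(K)\ge(j_K-1+\epsilon/3)L\quad\text{whenever }j_K\ne1.\tag{4}$$

This is trivial for $j_K=0$. If $j_K\ge2$, then $Y'=Y$, and $K$ contains a whole leaf segment for each of its $j$ terminals. There are three cases.

- If $K$ misses the root, then $\ell(K)\ge j(1-\epsilon)L\ge(j-\frac12)L$.
- If $K$ contains the root and $j<k$, it also contains a root segment. Hence $\ell(K)\ge(j+\epsilon/2)L$.
- If $K$ contains all of $Y$, it contains two root segments, since otherwise $T$ would be a member. Hence $\ell(K)\ge(k+\epsilon)L-1$.

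This proves (4). In particular, a tree of length at most $\Lambda+\lambda$ has $m\ge2$ pieces.

The arcs of $T$ outside $H$ form a copy of a kernel. Its free nodes are the branching nodes outside the pieces. Its pinned nodes lie in the pieces, and we call them *attachments*. Contracting the pieces gives a tree whose free nodes have degree at least three. Therefore $b\le m-2$ and $\sigma=m+b-1\le2m-3$.

The segments have total length at most $\Lambda+x-\sum_K\ell(K)\le kL$. By (2), given the pieces and the kernel, the expected number of trees of length at most $\Lambda+x$ is at most

$$e^xL^{2-2k}(kL)^{2m-4}\prod_KN^{j_K-1}e^{-\ell(K)}.\tag{5}$$

The root and leaves of each piece are attachments or nodes of $Y'$, and $H$ has at most $h+2$ directed paths between any two nodes. Since $m=O(L^2)$, there are $L^{O(m)}$ choices of pieces and kernel. A wild tree has at least $\max(1,m-k-1)$ pieces with $j_K\ne1$. By (4) and (5), the expectation in (a) is at most

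$$\sum_mL^{O(m)}N^{-(\epsilon/3)\max(1,m-k-1)}\le N^{-\epsilon/4}.$$

A tame tree has $m=k+1$, so (5) is $O(e^x\prod_Ke^{-\ell(K)})$. It has at most $4k$ attachments, which determine the pieces and kernel up to boundedly many choices. Each attachment $v$ satisfies $d(v)\le\sum_K\ell(K)$, so $\prod_Ke^{-\ell(K)}\le\prod_ve^{-d(v)/(4k)}$. Summing over the attachments and using regularity gives (b). □

Taking $H=Y_0$, with no members, shows that

$$\mathbb E\,\#\{\text{Steiner trees of length}\le\Lambda+x\}\le C_1e^x,\qquad x\le\lambda.\tag{6}$$

### C. Spare Trees

*Lemma 2:* For every $\xi>0$ there is a constant $x$ such that the following holds with probability at least $1-\xi$ for large $N$. There are $(2k+1)h$ arc-disjoint Steiner trees of length at most $\Lambda+x$, and every Steiner tree of length at most $\Lambda+\lambda$ shares arcs with at most $2k$ of them.

*Proof:* Let $M$ be a large constant, and expose the arcs incident with $Y_0$. With probability at least $1-\xi/3$, we find $M$ arcs leaving $s$ and $M$ arcs entering each terminal, all of length at most $2M$, whose other ends are distinct and outside $Y_0$. Group these ends into tuples $Y_1,\dots,Y_M$, each with one neighbor of every node of $Y_0$.

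Let $X_j$ count the regular balanced $Y_j$-trees with length in $[\Lambda,\Lambda+1]$ that avoid $Y_0$ and the other tuples. By (3), their common mean $\mu$ lies in $[\gamma/3,2\gamma]$. Lemma 1 gives $\mathbb EX_j^2=O(1)$, with a constant independent of $M$. Two trees for different tuples are disjoint unless one is wild for the other, so $\mathbb EX_iX_j\le\mu^2+o(1)$ for $i\ne j$.

By Chebyshev's and Markov's inequalities, $\sum X_j\ge M\mu/2$ and $\sum X_j^2\le M^{3/2}$ with probability $1-O(M^{-1/2})$. The Cauchy–Schwarz inequality then shows that at least $\mu^2\sqrt M/4$ of the $X_j$ are positive. For large $M$, adding the exposed arcs yields $(2k+1)h$ balanced Steiner trees, which we call *spare*. They have distinct end arcs, at most $2L^2$ nodes, and length at most $\Lambda+1+2M(k+1)$.

By (6) and Lemma 1(a), w.h.p. there is no pair of Steiner trees of length at most $\Lambda+\lambda$ in which the first is balanced with at most $2L^2$ nodes and the second is wild for it. Consequently, a Steiner tree of such length that shares an arc with a spare tree is equal to it or tame for it. In both cases it contains one of its end arcs. The spare trees are thus arc-disjoint. The last claim follows because a Steiner tree has at most $k$ arcs leaving $s$ and exactly $k$ arcs entering terminals. □

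## IV. Optimality of Routing

### A. Growing a Potential

Fix $\eta\in(0,1)$ and give each terminal the prize $P=L-(2+\eta)\lambda$. For an acyclic arc set $D$ with no arc leaving $Y_0$, define the potential $S=S_D$ by

$$S(t_i)=P,\qquad S(u)=\sum_{(u,v)\in D}\big(S(v)-\ell_{uv}\big)\quad\text{for all other }u.\tag{7}$$

Start with $D=\emptyset$. While some arc $(u,v)\notin D$ has $\ell_{uv}<S(v)$, take the first such arc in a fixed order. If $u\in Y_0$ or the arc closes a cycle, the procedure *fails*. Otherwise add it to $D$ and recompute $S$.

Potentials never decrease. After a successful run, $D$ therefore consists exactly of the arcs with $\ell_{uv}<S(v)$. Let $D(v)$ be the part of $D$ reachable from $v$, and let $|D(v)|$ be its number of arcs.

*Lemma 3:* Fix $\delta\in(0,\eta)$ and let $x=x(N)\in[0,\lambda]$. W.h.p. the procedure succeeds, $S\le L$, and

$$\sum_{v:S(v)>x}\big(1+|D(v)|/L\big)\le NL^{-2-\eta+\delta}e^{-x}.$$

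*Proof:* Put $Z=L^\delta e^P=NL^{-2-\eta+\delta}$. A *certificate* is a nonempty acyclic arc set $F$, reachable from one root, such that all its sinks are terminals, no arc leaves $Y_0$, and $\ell_{uv}<S_F(v)$ on every arc. Its value $\operatorname{val}F$ is $S_F$ at the root. It is *admissible* if $\sum_ve^{S_F(v)}\le Z$, where $v$ ranges over the $k$ terminals and the other non-root nodes of $F$. These properties depend only on the lengths in $F$.

We claim that for every interval $I$,

$$\mathbb E\sum_{\substack{F\text{ admissible}\\ \operatorname{val}F\in I}}(1+1/L)^{|F|}e^{\operatorname{val}F}=O\Big(\big(1+|I\cap[0,\ln Z]|\big)e^P\Big).\tag{8}$$

Search $F$ depth-first from its root. Call an arc a *pointer* if its head is a terminal or was visited earlier. Detaching the $q$ pointers from their heads leaves an ordered tree with $q$ leaves. Cut this tree into $\sigma$ segments at its branching nodes. There are $2^{O(q)}$ possible kernels, each with $\sigma-q+1$ free nodes, including the root. If the root has out-degree one, call its segment the *top* segment. There are at most $2q-2$ other segments.

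Let $v_1,\dots,v_q$ be the heads of the pointers in search order. By (7),

$$\operatorname{val}F=\sum_{j=1}^qS_F(v_j)-\sum_{j=1}^\sigma y_j .$$

Each segment length $y_j$ is less than the potential at its lower end, and hence less than $\ln Z\le L$. With weight $1+1/L$ per arc, the factor $e^y/N$ for a segment in (2) becomes at most $6e^y/N$. After multiplication by $e^{\operatorname{val}F}$, the integrand is at most $6^\sigma N^{1-q}\prod_je^{S_F(v_j)}$.

Fix the tree with all its arc lengths, and sum over the heads. Since $F$ is acyclic, $v_1$ is a terminal, and $v_j$ is a terminal or a node whose search has finished. The potentials of the candidates for $v_j$ are determined by $v_1,\dots,v_{j-1}$. If an admissible completion exists, their exponentials sum to at most $Z$. Summing over $v_q,\dots,v_1$ in this order gives at most $ke^PZ^{q-1}$.

The top segment affects none of these potentials. It can therefore be integrated first, and contributes at most $|I\cap[0,\ln Z]|$. The other segments contribute at most $L^{2q-2}$. The resulting series in $q$ is geometric with ratio $O(ZL^2/N)=o(1)$. This proves (8).

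Applying (8) to unit intervals gives

$$\mathbb E\sum_{\substack{F\text{ admissible}\\ \operatorname{val}F>x}}(1+1/L)^{|F|}(1+\operatorname{val}F-x)=O(e^{P-x}).\tag{9}$$

Hence the following hold w.h.p.

1. The admissible certificates of value at least $P-5\lambda$ have $\sum e^{\operatorname{val}F}\le Z/2$. Indeed, by (8) the mean is $O(\lambda e^P)$.
2. No admissible certificate has more than $L^3$ arcs, again by (8).
3. No arc shorter than $\operatorname{val}F$ enters the root of an admissible $F$ from $Y_0$ or from a node of $F$. Such an arc is not in $F$, so (9) with $x=0$ bounds the expected number of occurrences by $O(Le^P/N)=o(1)$. Also, no arc shorter than $P$ joins two nodes of $Y_0$.
4. Every node has at most $10L$ outgoing arcs of length at most $L$, by the Chernoff bound.

Assume these events. We show that at every stage of the procedure, each nonempty $D(u)$ is admissible. It is a certificate by construction. Proceeding upward from the terminals, suppose that the claim holds for all proper descendants of $u$. Their potentials are at most $L$ by event 1. By events 2 and 4, $D(u)$ has at most $L^5$ nodes. Split its non-root, non-terminal nodes at potential $P-5\lambda$. The sum defining admissibility is then at most

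$$ke^P+Z/2+L^5e^{P-5\lambda}\le Z,$$

which completes the induction.

Event 3 now excludes failure, and event 1 gives $S\le L$. The remaining bound follows from (9) and Markov's inequality, since the terminals add only $k$. □

### B. Paths in the Reduced Network

From now on, let

$$\eta=\frac1{16k^2},\qquad\theta=\big(2+(k+\tfrac12)\eta\big)\lambda,$$

so that $kP+\theta=\Lambda+\eta\lambda/2$.

Define the *reduced length* $r_{uv}=(\ell_{uv}-S(v))^+$, which vanishes on $D$. Let $U=\{v:S(v)>0\}$. Then $s\notin U$, and every arc of $D$ has both ends in $U$. Let $J(v)$ be the number of paths in $D$ from $v$ to terminals, with $J(t_i)=1$.

A *hop* is a path of arcs outside $D$ that ends in $U$ and has no interior node in $U$. A hop $Q$ from $s$ is *short* if $r(Q)\le9\lambda/4$, and *good* if $r(Q)\le\theta$. Every good hop is short.

*Lemma 4:* W.h.p. the following hold.

(a) Every hop from $s$ has reduced length greater than $2\lambda$.

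(b) Every good hop ends at a node $w$ with $J(w)\le k$.

(c) Every simple path from $s$ to a terminal with reduced length at most $9\lambda/4$ consists of a short hop followed by arcs of $D$.

(d) The arcs common to two distinct short hops form an initial part of both, with reduced length less than $\lambda$.

*Proof:* We first show that w.h.p.

$$\begin{gathered}|U|\le NL^{-2-\eta/2},\qquad\sum_{w\in U}(|D(w)|+1)\le N/L,\\ |\{w:J(w)>k\}|\le NL^{-2-(k+3/4)\eta}.\end{gathered}\tag{10}$$

The first two bounds follow from Lemma 3 with $x=0$. For the third, run the procedure also with $\eta'=\eta/(8k)$. Its potential satisfies $S'(u)=\sum_v(S'(v)-\ell_{uv})^+$ at non-terminals, where the sum is over all outgoing arcs. Induction along $D$ gives

$$S'(w)\ge S(w)+J(w)(\eta-\eta')\lambda .$$

Now apply Lemma 3 to $S'$ with $x=(k+1)(\eta-\eta')\lambda\ge(k+\frac34)\eta\lambda$.

Condition on a successful output $D$ and its lengths, satisfying (10) and $S\le L$. An arc with $\ell_{uv}\ge S(v)$ is never selected, so changing its length within this range does not change the run. The reduced lengths outside $D$ are therefore independent, with density at most $1/(N-L)$. As in Section II-C, the expected number of paths of such arcs between two given nodes has density at most $2e^y/N$ at reduced length $y\le3\lambda$.

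By (10), the expected numbers of hops violating (a) and (b) are at most $2L^{-\eta/2}$ and $2L^{-\eta/4}$.

Given (a), a path violating (c) contains a short hop to some $w$, and an arc-disjoint hop from a node of $D(w)$ with reduced length at most $\lambda/4$. The expected number of such pairs is at most

$$\sum_{w\in U}\frac{2L^{9/4}}N\,(|D(w)|+1)\,\frac{2|U|L^{1/4}}N\le4L^{-1/2}.$$

For (d), neither of two distinct hops from $s$ is an initial part of the other. If two short hops separate and meet again, we obtain a path from $s$ followed by two internally disjoint paths with common ends. Each has reduced length at most $3\lambda$, so the expected number of these configurations is $O(L^9/N)$. The expected number of pairs that separate after reduced length at least $\lambda$, and do not meet again, is at most

$$\int_\lambda^{9\lambda/4}2e^y\Big(\frac{2|U|}Ne^{9\lambda/4-y}\Big)^2dy=O(L^{-1/2}).$$

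All these expectations tend to zero. □

### C. Extracting a Packing

*Theorem 1:* In the model of Section II-B, with $p$, $h$ and $k\ge2$ fixed, the following holds w.h.p. Both programs are feasible, every optimal $\mathbf z$ for the LP is a packing, and every optimal $\mathbf z$ for the IP is an integral packing. Moreover, $C_{\rm LP}-h\Lambda$ and $C_{\rm IP}-h\Lambda$ are bounded in probability.

*Proof:* Assume the events of Lemmas 2–4. This suffices because $\xi$ is arbitrary. Any $h$ spare trees give a feasible integral solution.

Let $\mathbf z$ be optimal for either program. Choose flows $\mathbf x^{(i)}\le\mathbf z$ that are weighted sums of simple paths, with integer weights in the case of the IP. Lengths are positive, so optimality gives $z_f=\max_ix_f^{(i)}$.

Let $\operatorname{in}(u)$ be the total of $\mathbf z$ on the arcs entering $u$. Flow conservation gives $z_{uv}\le\operatorname{in}(u)$ for $u\notin Y_0$. Since $\ell_{uv}-r_{uv}=S(v)-(S(v)-\ell_{uv})^+$, equation (7) yields

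$$\begin{aligned}\ell(\mathbf z)-r(\mathbf z)&=\sum_v\operatorname{in}(v)S(v)-\sum_{(u,v)\in D}z_{uv}\big(S(v)-\ell_{uv}\big)\\&\ge P\sum_i\operatorname{in}(t_i)\ \ge\ khP.\end{aligned}\tag{11}$$

We next extract trees from $\mathbf z$. For a good hop $Q$, let $\alpha_i(Q)$ be the weight of the paths of $\mathbf x^{(i)}$ that consist of $Q$ followed by arcs of $D$. Let $m_Q=\min_i\alpha_i(Q)$, let $i(Q)$ attain this minimum, and put $m=\sum_Qm_Q\le h$.

Suppose that $m_Q>0$ and $Q$ ends at $w$. Then $D(w)$ contains all $k$ terminals, while $J(w)\le k$ by Lemma 4(b). Every node of $D(w)$ reaches a terminal, so $D(w)$ is an out-tree. Thus $T_Q=Q\cup D(w)$ is a Steiner tree. From $\ell(Q)=r(Q)+S(w)$ and $S(w)=kP-\ell(D(w))$, we get

$$\ell(T_Q)=kP+r(Q)\le\Lambda+\lambda .$$

Let $\mathbf z^0=\sum_Qm_Q\mathbf 1_{T_Q}$. Outside $D$, we have $z^0_f\le x_f^{(1)}$. For $f\in D$, choose a terminal $t_i$ reachable from $f$ in $D$. Every $T_Q$ containing $f$ uses it on its unique path to $t_i$, so $z_f^0\le x_f^{(i)}$. Hence $\mathbf z^0\le\mathbf z$.

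From each flow and for each good $Q$, set aside weight $m_Q$ of the paths counted by $\alpha_i(Q)$. The *remaining* paths of each flow have total weight $h-m$. To bound their cost, we divide each reduced length among the terminals, writing $r_f=\sum_ir^i_f$.

Call an arc of a good hop $Q$ *private* if it lies on no other short hop. By Lemma 4(a) and (d), the private arcs of $Q$ have total reduced length at least $\lambda$. On these arcs, set

$$r_f^i=\frac{r_f}k\times\begin{cases}1-(k^2-1)\eta,&i=i(Q),\\1+(k+1)\eta,&i\ne i(Q).\end{cases}$$

On arcs private to no good hop, set $r^i_f=r_f/k$.

Every remaining path $W$ of flow $i$ satisfies $kr^i(W)\ge\theta$. By Lemma 4(c), there are three cases.

- If $r(W)>9\lambda/4$, then $kr^i(W)\ge\frac{15}{16}\cdot\frac94\lambda>\theta$.
- If $W$ is a short hop $Q$ that is not good, followed by arcs of $D$, then $kr^i(W)=r(Q)>\theta$.
- If $W$ is a good hop $Q$ followed by arcs of $D$, then $i\ne i(Q)$, because all such paths of flow $i(Q)$ were set aside. Hence $kr^i(W)\ge2\lambda+(k+1)\eta\lambda>\theta$.

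It follows that

$$r(\mathbf z)\ge\sum_i\sum_fr^i_fx^{(i)}_f\ge\sum_Qm_Qr(Q)+(h-m)\theta .$$

Adding (11), we obtain

$$\ell(\mathbf z)\ge\ell(\mathbf z^0)+(h-m)(\Lambda+\eta\lambda/2).\tag{12}$$

Finally, we complete $\mathbf z^0$ with spare trees. Let $\beta_j$ be the total weight of the trees $T_Q$ that share an arc with spare tree $j$. Lemma 2 gives $\sum_j\beta_j\le2kh$, so $\sum_j(1-\beta_j)^+\ge h$. Give spare tree $j$ a weight of at most $(1-\beta_j)^+$, with total weight $h-m$. For the IP, all these weights can be integers.

Every arc that receives new weight then carries at most one unit, and the other arcs carry at most $z_f$. The result is a packing of cost at most $\ell(\mathbf z^0)+(h-m)(\Lambda+x)$, where $x$ is the constant of Lemma 2. For large $N$, optimality and (12) force $m=h$. Then $\mathbf z^0\le\mathbf z$ is itself feasible, so $\mathbf z=\mathbf z^0$.

The spare trees give $C_{\rm LP}\le C_{\rm IP}\le h(\Lambda+x)$. A packing costs at least $h$ times the length of a shortest Steiner tree, so (6) gives the matching lower bound. □

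## V. Integrality of the Optimum

By Theorem 1, the question of integrality reduces w.h.p. to one about packing trees. We now show that the three shortest trees conflict pairwise with probability bounded away from zero when unit capacities occur.

*Theorem 2:* Consider the model of Section II-B, with $p$, $h$ and $k\ge2$ fixed.

(a) If all capacities are at least $h$, in particular if $h=1$, then $C_{\rm IP}=C_{\rm LP}$ w.h.p.

(b) If $h\ge2$ and $\Pr(c_f=1)>0$, there is a constant $\kappa>0$ such that, for all large $N$,

$$\Pr(C_{\rm IP}=C_{\rm LP})\ge\kappa\quad\text{and}\quad\Pr(C_{\rm IP}\ge C_{\rm LP}+1)\ge\kappa .$$

*Proof:* In case (a), giving weight $h$ to a shortest Steiner tree is a cheapest packing, and Theorem 1 applies.

For (b), let $B$ be a large constant and put $\Lambda'=\Lambda-B$. Consider the patterns on $Y_0$ with members $T_1,\dots,T_{h+2}$ that have the following properties.

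- Every end arc has capacity one and length at most $1/(k+1)$.
- $T_1$ and $T_2$ share their end arc at $s$, $T_2$ and $T_3$ share theirs at $t_1$, and $T_1$ and $T_3$ share theirs at $t_2$. No other arcs are shared.
- Without its end arcs, each member is still balanced. This inner tree has length in $[\Lambda'-8,\Lambda'-7]$ for $T_1,T_2,T_3$, and in $[\Lambda',\Lambda'+1]$ for the others.

Thus $\ell(T_j)\in[\Lambda'-8,\Lambda'-6]$ for $j\le3$, and $\ell(T_j)\in[\Lambda',\Lambda'+2]$ for $j\ge4$.

In the expected number of these patterns, each distinct end arc contributes asymptotically the factor $\Pr(c_f=1)/(k+1)$, and each inner tree contributes a factor given by (3). The expected number of regular ones is therefore bounded below by a positive constant.

Call such a pattern *isolated* if its members are the only Steiner trees of length at most $\Lambda'+2$. By Lemma 1, a given regular pattern fails to be isolated with conditional probability at most $C_1e^{2-B}+o(1)$. Since $C_1$ does not depend on $B$, we can make this less than $1/2$. A network contains at most $(h+2)!$ labelled isolated patterns. Hence one exists with probability bounded away from zero.

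Suppose that one exists and that the conclusion of Theorem 1 holds. An integral packing uses each member at most once, and at most one of $T_1,T_2,T_3$. Every other Steiner tree is longer than all members. Therefore

$$C_{\rm IP}\ge\Lambda'-8+\sum_{j\ge4}\ell(T_j).$$

On the other hand, weight $1/2$ on $T_1,\dots,T_4$ and weight one on the other $h-2$ members is a packing. It gives

$$C_{\rm LP}\le\tfrac32(\Lambda'-6)-\tfrac12\Lambda'+\sum_{j\ge4}\ell(T_j)\le C_{\rm IP}-1 .$$

For the other inequality in (b), repeat the argument with $h$ members of the same kind as $T_4$ and no shared arcs. Every packing gives each member weight at most one. If the pattern is isolated, the sum of its members is thus a cheapest packing, and Theorem 1 gives $C_{\rm IP}=C_{\rm LP}$. □

Both optimal values are of order $\ln N$. Hence $C_{\rm IP}/C_{\rm LP}-1$ is $O(1/\ln N)$ in probability, and in case (b) it has this order with probability bounded away from zero. Case (b) includes the rate, terminal count and arc distributions of the Erdős–Rényi experiments in [3]. Our results are asymptotic, and do not predict the frequency observed there on ten nodes.

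## VI. Conclusion

We studied minimum cost multicast on large Erdős–Rényi directed graphs with fixed arc probability and uniform costs, for a fixed rate and a fixed number of terminals. With high probability, routing attains both the fractional and the integral optimum exactly. The two optima agree with high probability when no capacity is below the rate. With at least two terminals, rate at least two and a positive probability of unit capacities, agreement and disagreement both persist. We have not determined whether their probabilities converge, or how often the optima agree when the smallest capacity lies strictly between one and the rate. A growing number of terminals and the geometric model of [3] are also left open.
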